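# A SHORT PROOF OF THE DISCRETE APPROXIMATION THEOREMS FOR METHOD OF REGULARIZATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Cox (1988) approximated the bias and variance of a Tikhonov estimator by those of a continuous problem, assuming polynomial growth of the eigenvalues and a bilinear bound on the discretization error. Under the same assumptions, we derive both approximations from one Neumann series in a rescaled norm. The proof is self-contained, gives explicit relative errors and, for the variance, allows smaller regularization parameters. It covers every case of the two theorems except one endpoint case of the bias theorem, which is false as stated. For that case we give a counterexample and the sharp logarithmic correction.

*AMS subject classifications.* Primary 62G05; secondary 41A25, 47A52.

*Key words and phrases.* Tikhonov regularization, Hilbert scales, Neumann series, smoothing splines.

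## 0. Introduction

Let $T_n$ be a bounded linear map between real separable Hilbert spaces $\mathcal X$ and $\mathcal Y_n$, and suppose that $\xi$ is to be recovered from $y_n=T_n\xi+\varepsilon_n$. Given a positive operator $W$, the method of regularization estimator $\xi_{n\lambda}$ minimizes

$$\lambda\langle x,Wx\rangle_{\mathcal X}+\|y_n-T_nx\|_{\mathcal Y_n}^2. \tag{0.1}$$

For $\lambda=\infty$ this means least squares over the null space of $W$. When $U_n=T_n^*T_n$ is close to a fixed operator $U$, one would like to compute the bias and variance with $U$ in place of $U_n$. The main result of Cox [2], consisting of his Theorems 4.3 and 4.5, justifies this in a scale of norms, uniformly for $\lambda\in[\lambda_n,\infty]$. Its conditions involve the growth exponent $r$ of the eigenvalues, the size $k_n$ of $U-U_n$, and the smoothness $s$ used to measure that size.

**EXAMPLE 0.1 (Splines with derivative data).** A function on $[0,1]$ and its $p$th derivative are observed with noise at $n$ points, and the penalty is $\int (x^{(m)})^2$ with $m>p+1$. Suppose the design distribution $F_n$ tends to a distribution $F$ with a smooth positive density. Then [2] shows that one can take $r=2(m-p)$, $s=2/r$ and $k_n$ proportional to $\sup|F_n-F|$.

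The proof in [2] bounds the perturbation one coordinate at a time and sums the bounds. This yields systems of inequalities among several norms, which are solved by induction, once for the bias and once for the variance. It also needs an intermediate estimator, three regimes for the continuous variance, and theorems on interpolation of operators.

We instead rescale the norms so that the perturbation is a contraction. One inequality, Lemma 2.1, then gives both theorems. Applied to the continuous bias it gives the discrete bias, and applied to an eigenvector it gives the variance of the corresponding coordinate. What remains is the summation of geometric series and of powers of integers. No estimate from [2] is used, and none of the devices just listed is needed.

Several ingredients are known. The perturbation identity for the bias is (0.11) of [2]. The closest method is that of Eggermont and LaRiccia [4], Lemma 4 and Sections 6–7. For smoothing splines, they bound the discretization error as a bilinear form in a $\lambda$-dependent energy norm, and compare discrete with continuous splines in that norm and the uniform norm. Neumann series for relative perturbations are standard in kernel regression with random design ([1], [5]), where [6] obtains the $L_2$ risk up to a factor $1+o_P(1)$. Dyadic decomposition of interpolation spaces is classical [9]. What we add is the use of the pair of rescaled norms of orders $s$ and $2-s$, which reaches the whole range in [2] at once, and the coordinatewise treatment of the variance. For related work on integral equations and penalized likelihood, see [7], [8] and [3].

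Section 1 fixes the setting and Section 2 proves the lemma. Section 3 proves the two approximations and deduces Cox's statements, collected in Theorem 3.3. Section 4 treats the endpoint $\beta=s$, $q>2$, which the proof in [2] does not reach. Of the three cases asserted there at this endpoint, two are true and one needs an extra logarithm.

## 1. The two problems in coordinates

We write $\wedge$ and $\vee$ for minimum and maximum, and $\rho_\pm=(\pm\rho)\vee0$. The letter $K$ denotes positive constants that depend only on the exponents, on $j$ and on the sequence $\{\gamma_\nu\}$ below. In particular, they do not depend on $n$ or $\lambda$. The symbol $\approx$ denotes two-sided bounds with such constants.

**ASSUMPTION 1.1.**

(a) The random linear functional $\eta\mapsto\langle\varepsilon_n,\eta\rangle$ on $\mathcal Y_n$ has mean $0$ and variance $\sigma_n^2\|\eta\|^2$.

(b) $U$ and $W$ are bounded positive operators on $\mathcal X$, and $U$ is injective. There are vectors $\phi_1,\phi_2,\dots$ with dense span such that the matrix $\langle\phi_\nu,U\phi_{\nu'}\rangle$ is the identity and $\langle\phi_\nu,W\phi_{\nu'}\rangle$ is diagonal with entries $\gamma_\nu$.

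(c) $a_\nu:=1+\gamma_\nu\approx\nu^r$ for some $r>0$.

(d) Put $x_\nu=\langle x,U\phi_\nu\rangle$ and $\|x\|_\rho^2=\sum_\nu a_\nu^\rho x_\nu^2$. For some $s\in(0,1]$, $\rho_1,\dots,\rho_j\in[0,s]$ and $k_n\ge0$,

$$|\langle x,(U-U_n)z\rangle|\le k_n\sum_{i=1}^j\|x\|_{\rho_i}\|z\|_{s-\rho_i},\qquad x,z\in\mathcal X. \tag{1.1}$$

These conditions are contained in Assumption 4.1 of [2], which also requires $r>1$ and $s<1-1/r$. There, as here, the eigensystem defines the norms and is part of the statement.

Identify $x$ with the sequence $(x_\nu)$, so that $\phi_\nu$ is the $\nu$th unit vector. Let $\mathcal X_\rho$ be the space of sequences with $\|x\|_\rho<\infty$. By (b), $\mathcal X$ is a dense subspace of $\mathcal X_1$, with $\langle x,Ux\rangle=\|x\|_0^2$ and $\langle x,Wx\rangle=\sum\gamma_\nu x_\nu^2$.

By (1.1), $T_n$ extends continuously to $\mathcal X_s$. Let $T_n':\mathcal Y_n\to\mathcal X_{-s}$ be its transpose for the pairing $(x,z)=\sum x_\nu z_\nu$. Define

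$$D=I-T_n'T_n,\qquad (Hx)_\nu=h_\nu x_\nu,\qquad h_\nu=(1+\lambda\gamma_\nu)^{-1},$$

where $0<\lambda\le\infty$ and $\infty\cdot0=0$. Thus $(Dx,z)$ is the symmetric form in (1.1), extended to $\mathcal X_s$. The normal equations for (0.1), including the case $\lambda=\infty$, are

$$(I-HD)x=HT_n'y_n. \tag{1.2}$$

The continuous problem is the case $D=0$. Its bias operator, and its variance in $\mathcal X_\rho$ divided by $\sigma_n^2$, are

$$B_\lambda=H-I,\qquad C(\lambda,\rho)=\sum_\nu a_\nu^\rho h_\nu^2 .$$

The bias is measured on the interpolation spaces $\mathcal X_{\beta,q}=(\mathcal X_{\beta-1},\mathcal X_{\beta+1})_{1/2,q}$, $1\le q\le\infty$. By definition, $\|x\|_{\beta,q}$ is the norm in $L_q((0,\infty),du/u)$ of the function $\Phi_x\ge0$ given by

$$\Phi_x(u)^2=\frac1u\inf_z\left(\|x-z\|_{\beta-1}^2+u^2\|z\|_{\beta+1}^2\right)=\sum_\nu\frac{ua_\nu}{1+u^2a_\nu^2}\,a_\nu^\beta x_\nu^2. \tag{1.3}$$

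For $l\ge0$, let $P_l$ retain the coordinates with $2^l\le a_\nu<2^{l+1}$, and put $c_l(x)=\|P_lx\|_\beta$. We need only two facts:

$$\|c(x)\|_{\ell_q}\le K\|x\|_{\beta,q},\qquad \|\phi_\nu\|_{\beta,q}\approx a_\nu^{\beta/2}. \tag{1.4}$$

The first holds because $\Phi_x(u)^2\ge\frac25c_l(x)^2$ for $2^{-l-1}<u\le2^{-l}$. The second follows from the substitution $v=ua_\nu$.

## 2. The perturbation as a contraction

Put

$$\mu=1\wedge\lambda,\qquad \delta=jk_n\mu^{-s/2},\qquad d_\nu=1\vee\mu a_\nu,\qquad |x|_t^2=\sum_\nu d_\nu^tx_\nu^2.$$

For fixed $\lambda$, $|\cdot|_t$ is an equivalent norm on $\mathcal X_t$. It increases with $t$, and its dual norm is $|\cdot|_{-t}$. Since $1\le a_\nu\le d_\nu/\mu$,

$$\|x\|_\rho\le\mu^{-\rho_+/2}|x|_t\qquad\text{whenever }t\ge\rho_+. \tag{2.1}$$

**LEMMA 2.1.** *Under Assumption 1.1, if $\delta\le\frac12$, then $I-HD$ has a bounded inverse $Q$ on $\mathcal X_s$, and*

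$$|Qx-x|_{2-s}\le2|Dx|_{-s}\le2\delta|x|_s,\qquad x\in\mathcal X_s. \tag{2.2}$$

PROOF. By (1.1) and (2.1), $|(Dx,z)|\le\delta|x|_s|z|_s$. Also $h_\nu\le1/d_\nu$, because $d_\nu\le1+\lambda\gamma_\nu$. Hence

$$|HDx|_{2-s}\le|Dx|_{-s}\le\delta|x|_s .$$

As $s\le2-s$, the operator $HD$ has norm at most $\frac12$ for each of $|\cdot|_s$ and $|\cdot|_{2-s}$. So $Q=\sum_{i\ge0}(HD)^i$ has norm at most $2$ for each of them. Now use $Qx-x=QHDx$. $\square$

When $\delta\le\frac12$, the unique solution of (1.2) in $\mathcal X_s$ is therefore $\xi_{n\lambda}=QHT_n'y_n$. It lies in $\mathcal X_{2-s}\subseteq\mathcal X_1$ and minimizes (0.1) over $\mathcal X_1$. Any minimizer over $\mathcal X$ coincides with it. The operator $QH=\sum_i(HD)^iH$ is symmetric term by term, so

$$(\xi_{n\lambda})_\nu=h_\nu\langle y_n,T_nQ\phi_\nu\rangle. \tag{2.3}$$

As usual, this formula also defines the estimator when $\varepsilon_n$ is only a random linear functional.

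The bias operator is

$$B_{n\lambda}=QH(I-D)-I=Q(H-I)=QB_\lambda .$$

Hence (2.1) and (2.2) give, for $\rho\le2-s$ and $\xi\in\mathcal X_s$,

$$\|(B_{n\lambda}-B_\lambda)\xi\|_\rho\le2\mu^{-\rho_+/2}|DB_\lambda\xi|_{-s}\le2\delta\mu^{-\rho_+/2}|B_\lambda\xi|_s. \tag{2.4}$$

## 3. Approximation of the bias and the variance

By Assumption 1.1(c), we can choose an integer $N\approx\mu^{-1/r}$ such that $\mu a_\nu\ge2$ for $\nu\ge N$. For these $\nu$ we have $\lambda\gamma_\nu\ge1$ and $\gamma_\nu\ge a_\nu/2$. Consequently

$$h_\nu\le\tfrac12,\qquad h_\nu\approx\lambda^{-1}\nu^{-r},\qquad d_\nu\approx(\nu/N)^r\qquad(\nu\ge N), \tag{3.1}$$

where $\lambda^{-1}=0$ if $\lambda=\infty$.

For $\rho<\beta$, let $\|\cdot\|_{\rm op}$ be the operator norm from $\mathcal X_{\beta,q}$ to $\mathcal X_\rho$. Define the relative error

$$\Delta_{n\lambda}=\|B_{n\lambda}-B_\lambda\|_{\rm op}\big/\|B_\lambda\|_{\rm op}.$$

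**THEOREM 3.1.** *Suppose Assumption 1.1 holds, $\delta\le\frac12$, $\rho\le2-s$, $\rho<\beta$ and $1\le q\le\infty$. Let $\tau\le\beta$ satisfy $s<\tau<2$, or merely $s\le\tau\le2$ if $q\le2$. Then*

$$\Delta_{n\lambda}\le Kk_n\mu^{-(s+\rho_-+\beta-\tau)/2}.$$

PROOF. Testing $B_\lambda$ on $\phi_N$, and using (1.4), (3.1) and $a_N\approx1/\mu$, gives

$$\|B_\lambda\|_{\rm op}\ge\mu^{(\beta-\rho)/2}/K. \tag{3.2}$$

Next, $1-h_\nu\le1\wedge\mu a_\nu$, so

$$d_\nu^s(1-h_\nu)^2\le(\mu a_\nu)^2\wedge(\mu a_\nu)^s. \tag{3.3}$$

Let $\xi\in\mathcal X_{\beta,q}$. The hypotheses and (1.4) imply $\xi\in\mathcal X_s$. Multiply (3.3) by $\xi_\nu^2\le a_\nu^{\beta-\tau}\xi_\nu^2$ and sum by blocks:

$$|B_\lambda\xi|_s^2\le K\mu^\tau\sum_l w_l\,c_l(\xi)^2,\qquad w_l=(2^l\mu)^{2-\tau}\wedge(2^l\mu)^{s-\tau}.$$

We always have $w_l\le1$, which suffices when $q\le2$. If $s<\tau<2$, summing two geometric series gives $\sum w_l\le K$, which suffices for every $q$. In both cases (1.4) yields $|B_\lambda\xi|_s\le K\mu^{\tau/2}\|\xi\|_{\beta,q}$. Insert this in (2.4) and divide by (3.2). $\square$

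**THEOREM 3.2.** *Suppose Assumption 1.1 holds, $\delta\le\frac12$ and $\rho<2-s-1/r$. Then*

$$\left|E\|\xi_{n\lambda}-E\xi_{n\lambda}\|_\rho^2-\sigma_n^2C(\lambda,\rho)\right|\le K\delta\,\sigma_n^2C(\lambda,\rho).$$

PROOF. By (2.3), the $\nu$th coordinate has variance $\sigma_n^2h_\nu^2\|T_nz\|^2$, where $z=Q\phi_\nu$. Lemma 2.1 gives $|z-\phi_\nu|_s\le2\delta d_\nu^{s/2}$, and so $|z|_s\le2d_\nu^{s/2}$. Therefore

$$\left|\|T_nz\|^2-1\right|=\left|(z-\phi_\nu,z+\phi_\nu)-(Dz,z)\right|\le(6\delta+4\delta)d_\nu^s .$$

It remains to show that $\sum a_\nu^\rho h_\nu^2d_\nu^s\le KC(\lambda,\rho)$. For $\nu\le2N$ we have $d_\nu\le K$. For the remaining terms, (3.1) and $r(\rho+s-2)<-1$ give

$$\sum_{\nu>2N}a_\nu^\rho h_\nu^2d_\nu^s\le K\lambda^{-2}N^{-rs}\sum_{\nu>2N}\nu^{r(\rho+s-2)}\le K\lambda^{-2}N^{1+r(\rho-2)}\le K\sum_{\nu=N}^{2N}a_\nu^\rho h_\nu^2 .\qquad\square$$

We can now read off Theorems 4.3 and 4.5 of [2]. Conditions (i)–(vi) are Cox's, with his numbering. The only restriction we add is the exclusion in (vi), and Example 4.2 shows that it is necessary.

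**THEOREM 3.3.** *Suppose Assumption 1.1 holds with $r>1$. Let $\rho<2-s-1/r$ and $0<\lambda_n\to0$.*

(a) *Let $\rho<\beta<\rho+2$ and $1\le q\le\infty$, or let $\beta=\rho+2$ and $q=2$. Then $\Delta_{n\lambda}\to0$ uniformly in $\lambda\in[\lambda_n,\infty]$ under any one of the following conditions.*

| Case | Range | Quantity assumed to tend to $0$ |
|---|---|---|
| (i) | $\rho>-1/r$, $s\le\beta<2$ | $k_n^2\lambda_n^{-(s+1/r)}$ |
| (ii) | $\beta=2$, $q\le2$ | $k_n^2\lambda_n^{-(s+1/r)}$ |
| (iii) | $\beta=2$, $q>2$ | $k_n^2\lambda_n^{-(s+1/r+\eta)}$ for some $\eta>0$ |
| (iv) | $\beta>2$ | $k_n^2\lambda_n^{-(s+1/r+\beta-2)}$ |
| (v) | $\rho=-1/r$, $\beta\ge s$ | $k_n^2\lambda_n^{-(s+1/r)}\log(1/\lambda_n)$ |
| (vi) | $\rho<-1/r$, $\beta\ge s$, excluding $\beta=s$ with $q>2$ | $k_n^2\lambda_n^{\rho-s}$ |

(b) *If $k_n^2\lambda_n^{-s}\to0$, then uniformly in $\lambda\in[\lambda_n,\infty]$,*

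$$E\|\xi_{n\lambda}-E\xi_{n\lambda}\|_\rho^2=\sigma_n^2C(\lambda,\rho)(1+o(1)).$$

PROOF. For large $n$ we have $\mu\ge\lambda_n$, and every hypothesis implies $k_n^2\lambda_n^{-s}\to0$. So $\delta\to0$ uniformly, and (b) follows from Theorem 3.2.

For (a), use Theorem 3.1. In (ii)–(iv) we have $\rho\ge\beta-2\ge0$, and we take $\tau=2-1/r$. In (i), (v) and (vi) we have $\beta<2$ and $k_n^2\lambda_n^{-(s+\rho_-)}\to0$, and we take $\tau=\beta$. This leaves only $\beta=s$, $q>2$ in (i) and (v), which is settled by Proposition 4.1. $\square$

REMARK. Both cases of Theorem 4.5 of [2] assume $k_n^2\lambda_n^{-(s+1/r)}\to0$, so (b) is stronger than that theorem. In Example 0.1 with $k_n\approx1/n$, write $b_n=\lambda_n^{1/r}$ for the bandwidth. The condition in [2] is $nb_n^{3/2}\to\infty$, whereas (b) needs only $nb_n\to\infty$. By Theorem 3.1, the weaker condition also suffices for the bias in (a) when $\rho\ge0$ and $s<\beta<2$.

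## 4. The endpoint $\beta=s$, $q>2$

Here $\mathcal X_{s,q}$ is not contained in $\mathcal X_s$, and the bound (4.3) of [2] involves an infinite operator norm. We control the high frequencies through the factorization $D=I-T_n'T_n$.

**PROPOSITION 4.1.** *Suppose Assumption 1.1 holds, $\rho<\beta=s$, $2<q\le\infty$ and $0<\lambda_n\to0$. Then $\Delta_{n\lambda}\to0$ uniformly in $\lambda\in[\lambda_n,\infty]$, provided that*

$$k_n^2\lambda_n^{-(s+\rho_-)}[\log(1/\lambda_n)]^{1-2/q}\to0. \tag{4.1}$$

*Each of conditions* (i) *and* (v) *implies* (4.1).

PROOF. Take $n$ so large that $\delta\le\frac12$, and hence $jk_n\le\frac12$. If $x=P_lx$, then (1.1) gives $\|T_nx\|\le K2^{ls/4}\|x\|_0$. Summing over blocks shows that $T_n$ is bounded on $\mathcal X_{3s/4}$, which contains $\mathcal X_{s,q}$ by (1.4). Thus $D$, $B_{n\lambda}$ and the first inequality in (2.4) extend to $\mathcal X_{3s/4}$ by continuity.

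Since $\|T_nz\|^2\le(1+\delta)|z|_s^2$ for $z\in\mathcal X_s$, we also have

$$|Dx|_{-s}\le\|x\|_0+2\|T_nx\|\le K2^{-ls/4}\|x\|_s\qquad\text{if }x=P_lx. \tag{4.2}$$

Let $\|\xi\|_{s,q}\le1$, let $M\ge1$ be an integer, and put $\xi'=\sum_{l<M}P_l\xi$. By (2.2), (3.3), Hölder's inequality and (1.4),

$$|DB_\lambda\xi'|_{-s}\le\delta\mu^{s/2}\|\xi'\|_s\le Kk_nM^{1/2-1/q}.$$

As $B_\lambda$ is a diagonal contraction, (4.2) gives $|DB_\lambda(\xi-\xi')|_{-s}\le K2^{-Ms/4}$. So (2.4) and (3.2), whose proof applies unchanged, yield

$$\Delta_{n\lambda}\le K\lambda_n^{-(s+\rho_-)/2}\left(k_nM^{1/2-1/q}+2^{-Ms/4}\right).$$

This tends to $0$ for $M=\lceil A\log(1/\lambda_n)\rceil$ with $A$ a sufficiently large constant. The last assertion holds because $\rho_-<1/r$ in (i), while $\rho_-=1/r$ and $1-2/q\le1$ in (v). $\square$

Under (vi), the logarithm in (4.1) can be neither removed nor raised to a smaller power.

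**EXAMPLE 4.2 (Failure of (vi) at the endpoint).** Fix $r>1$, $0<s<1-1/r$, $s-2<\rho<-1/r$, $\beta=s$ and $2<q\le\infty$. Take $a_\nu=\nu^r$, $\mathcal X=\mathcal X_1$ and $\mathcal Y_n=\mathcal X_0$, with Gaussian white noise. Let $U$ and $W$ multiply the $\nu$th coordinate by $1/a_\nu$ and $1-1/a_\nu$, respectively. Then $\gamma_1=0$.

Choose an integer $b\ge s/|\rho|$ and put

$$J_n=\{2^l:bn<l\le(b+1)n\},\qquad\lambda_n=2^{-bnr},\qquad\theta_n^2=\lambda_n^{s-\rho}n^{-(1-2/q)},$$

$$g_n(x)=n^{-1/2}\sum_{\nu\in J_n}a_\nu^{s/2}x_\nu,\qquad T_nx=x+\theta_ng_n(x)\phi_1 .$$

The Cauchy–Schwarz inequality gives $|g_n(x)|\le\|x\|_s$ and, by the choice of $b$, $\theta_n|g_n(x)|\le\|x\|_0$. Hence

$$|(Dx,z)|=\left|\theta_ng_n(x)z_1+\theta_ng_n(z)x_1+\theta_n^2g_n(x)g_n(z)\right|\le2\theta_n\left(\|x\|_0\|z\|_s+\|x\|_s\|z\|_0\right).$$

Moreover, $T_n$ is injective, $U$ is compact with dense range, and $W$ has a one-dimensional null space. So all of Assumption 4.1 of [2] holds, with $\rho_1=0$, $\rho_2=s$ and $k_n=2\theta_n$. We have $k_n^2\lambda_n^{\rho-s}\to0$, as (vi) requires, while the left side of (4.1) is a positive constant.

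With noiseless data, the unpenalized coordinate $x_1$ can be chosen to cancel the first residual in (0.1). The other coordinates then solve the continuous problem. Thus

$$(B_{n\lambda}-B_\lambda)\xi=-\theta_ng_n(B_\lambda\xi)\phi_1 .$$

Take $\lambda=\lambda_n$ and $\xi=\sum_{\nu\in J_n}a_\nu^{-s/2}\phi_\nu$. On $J_n$ we have $\lambda a_\nu\ge2$, so $h_\nu\le\frac12$ and $|g_n(B_\lambda\xi)|\ge n^{1/2}/2$. In (1.3), $\Phi_\xi\le K$ because the $a_\nu$, $\nu\in J_n$, form a geometric progression. Also $\int\Phi_\xi^2\,du/u=n\pi/2$. Hence $\|\xi\|_{s,q}\le Kn^{1/q}$, and

$$\|B_{n\lambda}-B_\lambda\|_{\rm op}\ge\theta_nn^{1/2-1/q}/K=\lambda^{(s-\rho)/2}/K .$$

On the other hand, $0<s-\rho<2$, so for every $x\in\mathcal X_{s,q}$,

$$\|B_\lambda x\|_\rho^2\le K\lambda^{s-\rho}\sum_l\left[(2^l\lambda)^{2+\rho-s}\wedge(2^l\lambda)^{\rho-s}\right]c_l(x)^2\le K\lambda^{s-\rho}\|x\|_{s,q}^2 .$$

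Therefore $\Delta_{n\lambda_n}\ge1/K$. The conclusion of Theorem 4.3(vi) of [2] fails for these parameters, and Proposition 4.1 is its replacement.
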